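# A Short Proof of Expedited Learning in MDPs with Side Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— **An agent in an unknown Markov decision process can learn faster if every observed transition is also counted, with a reduced weight, at similar states. Ornik et al. quantified this gain by bounding the time that the Bayesian exploration bonus method with weighted sampling needs to become near-optimal. Their proof rests on an inductive comparison of arbitrary sequences of visits with one reference sequence. This paper replaces that comparison by a single inequality, obtained by ordering the states according to the last time they trigger an update. The two remaining steps, previously only outlined, are proved in a few lines each. The resulting argument is self-contained, treats all partitions of the state space at once, and recovers the original bound with explicit constants. We also spell out a convention implicit in the original proof and show that it cannot be dropped.**

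## I. Introduction

This paper is concerned with how quickly an agent can learn to act well in an unknown Markov decision process (MDP) when some states are known to have similar dynamics. Ornik et al. [8] proposed *weighted sampling*, in which a transition observed at one state also serves as a fractional sample at the others. They combined it with the *Bayesian exploration bonus* (BEB) of Kolter and Ng [7]. Their main result, [8, Theorem 7], concerns a state space split into $h$ clusters of at most $M$ states, with weights at least $p$ inside each cluster. Up to an additive term, it replaces the number of states in the convergence bound of BEB by $h(1-(1-p)^M)/p$.

The proof in [8] follows the usual scheme of counting visits to insufficiently sampled state-action pairs (e.g., [6], [7], [9]). Related counts appear for metric state spaces [5], kernel weights [3], and side observations [2]. The framework of [8] was developed further in [10]. We have seen only the abstract of that paper, and our comparisons are with [8].

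The bulk of the original proof lies in the count. For equidistant states, it evaluates the schedule that exhausts the states one at a time. It then shows that no other schedule is much longer, using induction on the number of states, nested arguments by contradiction, and a division of the samples into four types. General clusters are reduced to this case. The passage from the count to near-optimality is given in outline, and relies on the analysis of BEB and a Hoeffding-type inequality [1], [7], [9].

Our argument has three steps.

- *Counting.* Just before a pair triggers its last update, its counter is below the threshold. This inequality alone yields the geometric sum, for every schedule and every cluster. This step is our main contribution.
- *Near-optimality.* All fully sampled pairs carry the same bonus, which cancels when two plans are compared. The standard optimism argument then bounds the loss by the expected number of updates.
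- *Probability.* An iterated Markov inequality turns the count into a high-probability bound. This device is classical, and is familiar from Khas'minskii's lemma and Garsia's inequality [4]. We prove the form that we need.

No result from the literature is used without proof.

Section II describes weighted sampling, and Section III counts its updates. Section IV states and proves the convergence theorem, with one lemma proved in the Appendix. Section V, which is not part of the proof, shows why the theorem has to be interpreted as it is here.

*Notation:* We write $|X|$ for the size of a finite set and $\mathbf 1_C$ for the indicator of an event. For $p\in[0,1]$ and an integer $n\ge1$, let
$$g(p,n)=1+(1-p)+\dots+(1-p)^{n-1}.$$
This quantity is at most $n$, nonincreasing in $p$, and nondecreasing in $n$. For $p>0$ it equals $(1-(1-p)^n)/p$.

## II. Weighted Sampling

Let $(S,A,P)$ be a finite MDP with reward function $R:S\times A\to\mathbb R$. We take $|A|\ge2$, since otherwise there is only one policy. Following [8], the distance between two states is
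$$d(s,\bar s)=\min_{\Pi}\max_{a,s'}\,|P(s,a,s')-P(\bar s,a,\Pi(s'))|,$$
where $\Pi$ ranges over the permutations of $S$. Fix a minimizer $\Pi_{s,\bar s}$, equal to the identity if $s=\bar s$. Fix also a *weighting function*, that is, a nonincreasing $w:[0,1]\to[0,1]$ with $w(0)=1$ and $w(1)=0$.

The agent keeps counters $\alpha(s,a,s')\ge0$ with totals $\alpha_0(s,a)=\sum_{s'}\alpha(s,a,s')$. Its estimate of $P$ is
$$\tilde P(s,a,s')=\alpha(s,a,s')/\alpha_0(s,a),$$
with an arbitrary default distribution used while $\alpha_0(s,a)=0$. Given a threshold $m>0$, a pair $(s,a)$ is *known* if $\alpha_0(s,a)\ge m$, and *unknown* otherwise. The counters start at zero, or at any prior values with $\alpha_0\le m$.

*Algorithm 1 (Weighted sampling [8]):* Suppose that playing $a$ at $s$ leads to $s'$. If $(s,a)$ is known, the counters do not change. Otherwise, $(s,a)$ *triggers an update*: for every $\bar s\in S$, the counter $\alpha(\bar s,a,\Pi_{s,\bar s}(s'))$ grows by
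$$\min\{w(d(s,\bar s)),\ m-\alpha_0(\bar s,a)\}.$$

Totals are thus capped at $m$, as in the analysis of [8] (see its equations (2) and (15a)). The pseudocode of [8] omits the cap, and Remark 6 covers that variant.

## III. Bounding the Number of Updates

Fix a partition of $S$ into clusters $S_1,\dots,S_h$, and define
$$p_i=w\Big(\max_{s,\bar s\in S_i}d(s,\bar s)\Big),\qquad \sigma=(m+1)\,|A|\sum_{i=1}^h g(p_i,|S_i|).$$

*Proposition 2:* Along any sequence of transitions, Algorithm 1 performs at most $\sigma$ updates.

*Proof:* Fix a cluster $S_i$ and an action $a$, and count only the updates triggered by pairs in $S_i\times\{a\}$. Each pair triggers finitely many, because $w(0)=1$. List the states that trigger at least one as $s_1,\dots,s_r$, *in the order of their last updates*. Let $n_j$ be the total number of updates triggered by $s_1,\dots,s_j$, with $n_0=0$.

Consider the moment just before the last update triggered by $s_j$. The pair $(s_j,a)$ is still unknown, so none of its increments has been capped. It has received weight $1$ from each of its own $n_j-n_{j-1}-1$ earlier updates. By the ordering, it has also received weight at least $p_i$ from each of the $n_{j-1}$ updates of $s_1,\dots,s_{j-1}$. Hence,
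$$(n_j-n_{j-1}-1)+p_i\,n_{j-1}\le\alpha_0(s_j,a)<m. \tag{1}$$
Thus $n_j\le m+1+(1-p_i)n_{j-1}$, and since $r\le|S_i|$, we get $n_r\le(m+1)\,g(p_i,|S_i|)$. Summing over clusters and actions completes the proof. ■

## IV. Convergence of BEB with Weighted Sampling

We first recall the planner of [8]. Fix a horizon $H\ge1$ and a parameter $\beta>0$. A *plan* is a possibly history-dependent rule for choosing the next $H$ actions. At time $t$, the agent evaluates a plan $\pi$ on a simulated run that starts from the current state and counters. In this run, each next state is drawn from $\tilde P$, and the counters evolve by Algorithm 1. We denote the corresponding expectation by $\tilde E_t^\pi$.

The total reward and total bonus of the simulated run are
$$G=\sum_{\tau=t}^{t+H-1}R(s_\tau,a_\tau),\qquad B=\sum_{\tau=t}^{t+H-1}\frac{\beta}{1+\alpha_0(s_\tau,a_\tau)},$$
where each counter is read just before step $\tau$. The *BEB plan* $\pi_t$ maximizes $\tilde E_t^\pi[G+B]$. This is the problem solved by the recursion [8, (8)], which updates the counters during the lookahead. That recursion also has a terminal reward, which may be included in $G$, as our proof does not use the form of $G$.

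The plan $\pi_t$ is *$\varepsilon$-optimal in the Bayesian sense* if
$$\Delta_t:=\max_\pi\tilde E_t^\pi[G]-\tilde E_t^{\pi_t}[G]\le\varepsilon .$$
Convergence in $T$ steps has the meaning that it has in [7] (see also [1, Definition 3.2]): near-optimality fails during at most $T$ time steps.

One point needs care. Let $U_t$ be the number of updates in steps $t,\dots,t+H-1$, and let $\mathcal F_t$ be the history up to the computation of $\pi_t$. The planner's forecast of $U_t$ and its actual conditional mean are
$$\tilde q_t=\tilde E_t^{\pi_t}[U_t],\qquad q_t=E[U_t\mid\mathcal F_t].$$
The proof in [8] uses a single probability of reaching an unknown pair, both to evaluate the plan and to count actual updates. It thereby identifies the simulated run with the actual one. The following definition makes this convention explicit.

*Definition 3:* A run is *Bayesian* if

(a) time is divided into rounds of $H$ steps, and in each round the agent carries out the BEB plan computed at its start;

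(b) given the past and the pair $(s,a)$ being played, the next state has distribution $\tilde P(s,a,\cdot)$.

In a Bayesian run, $\tilde q_t=q_t$ at the start of every round. Part (i) below, together with (2), is [8, Theorem 7]. Section V shows that it fails if either (a) or (b) is dropped. Part (ii) requires neither condition. In particular, it covers an agent that replans at every step, as described in [8], and moves according to $P$.

*Theorem 4:* Let $\varepsilon>0$, $\delta\in(0,1)$, and
$$T=\frac{3H\beta\sigma}{\varepsilon}\left\lceil\log_2\frac1\delta\right\rceil .$$

(i) In a Bayesian run, with probability at least $1-\delta$, at most $T$ time steps belong to rounds whose plan is not $\varepsilon$-optimal.

(ii) Under any control rule and any transition law, with probability at least $1-\delta$, all but at most $T$ time steps satisfy $q_t\le\varepsilon/\beta$ and $\Delta_t\le\varepsilon+\beta(\tilde q_t-q_t)$.

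For the parameters $\beta=2H^2$ and $m=H^3/\varepsilon$ of [8], with $p=\min_i p_i$ and $M=\max_i|S_i|$,
$$T=O\left(\frac{h|A|H^3}{\varepsilon}\left(\frac{H^3}{\varepsilon}\cdot\frac{1-(1-p)^M}{p}+M\right)\log\frac{|S||A|}{\delta}\right). \tag{2}$$
If $p=0$, the quotient $(1-(1-p)^M)/p$ is read as $M$.

The proof uses the following lemma, which is proved in the Appendix.

*Lemma 5:* Let $(\mathcal G_k)_{k\ge1}$ be a filtration, and let $c,\theta>0$. Let $X_k\ge0$ be random variables, not necessarily adapted, with $\sum_kX_k\le c$. With probability at least $1-\delta$, at most $3(c/\theta)\lceil\log_2(1/\delta)\rceil$ indices $k$ satisfy $E[X_k\mid\mathcal G_k]>\theta$.

*Proof of Theorem 4:* The bonus of a known pair equals $\beta/(1+m)$, and the bonus of an unknown pair lies between that value and $\beta$. Hence, with $B_0=H\beta/(1+m)$, every simulated run satisfies $B_0\le B\le B_0+\beta U_t$. For every plan $\pi$, it follows that
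$$\tilde E_t^\pi[G]+B_0\le\tilde E_t^\pi[G+B]\le\tilde E_t^{\pi_t}[G+B]\le\tilde E_t^{\pi_t}[G]+B_0+\beta\tilde q_t .$$
Therefore,
$$\Delta_t\le\beta\,\tilde q_t. \tag{3}$$

For (i), let $t$ range over the starts of the rounds. Rounds are disjoint, so $\sum_tU_t\le\sigma$ by Proposition 2. By (3), a round with $\Delta_t>\varepsilon$ has $q_t=\tilde q_t>\varepsilon/\beta$. Apply Lemma 5 to these $U_t$ and $\mathcal F_t$, with $c=\sigma$ and $\theta=\varepsilon/\beta$. With probability at least $1-\delta$, there are at most $T/H$ such rounds, each of $H$ steps.

For (ii), let $t$ range over all time steps. Each update is counted by at most $H$ of the $U_t$, so Lemma 5 applies with $c=H\sigma$ and $\theta=\varepsilon/\beta$. This gives the claim about $q_t$, and (3) then gives the claim about $\Delta_t$.

Finally, the properties of $g$ listed in Section I yield
$$\sigma\le|A|\Big(m\sum_{i=1}^h g(p_i,|S_i|)+|S|\Big)\le h|A|\big(m\,g(p,M)+M\big). \tag{4}$$
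Since $\lceil\log_2(1/\delta)\rceil\le\log_2(|S||A|/\delta)$, substituting the values of $\beta$ and $m$ proves (2). ■

*Remark 6:* Taking $h=1$ gives [8, Proposition 6]. The middle expression in (4), minimized over partitions, gives the refinement stated without proof in [8, Remark 8].

If the cap in Algorithm 1 is removed, Proposition 2 holds with the same proof. The lower bound $B\ge B_0$ becomes $B\ge0$, which adds $B_0$ to the right side of (3). For $\beta=2H^2$ and $m=H^3/\varepsilon$ we have $B_0<2\varepsilon$, so the same $T$ gives accuracy $3\varepsilon$. Equivalently, the threshold $m=3H^3/\varepsilon$ gives accuracy $\varepsilon$ with the bound (2).

## V. Examples

We now show that both conditions of Definition 3 are needed. In both examples, $A=\{a,b\}$, $\beta=2H^2$, and $m=H^3/\varepsilon$. Counters start at zero, $G$ has no terminal term, and ties are broken deterministically.

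### A. Replanning

An agent that executes only the first action of each plan may postpone exploration forever. Let $S=\{x,y\}$, with initial state $x$. At $x$, action $a$ stays and action $b$ leads to $y$. At $y$, both actions lead to $x$. Then $d(x,y)=1$, so no samples are shared. Take $P$ as the default estimate, so that $\tilde P=P$ throughout and (b) holds. Let $H=2$, $\varepsilon=1/10$, $R(x,a)=1$, $R(x,b)=3/4$, and $R(y,\cdot)=0$.

At $y$, the agent picks a least-sampled action. After 20 visits to $y$, both bonuses there equal $8/11<R(x,a)$. At $x$, the plan $(a,b)$ then beats every plan that starts with $b$. Thus $(x,b)$ is played at most 20 times, and eventually the agent plays $(x,a)$ forever.

Once that pair is known, the BEB plan is $(a,b)$, because $3/4+8/21>1+8/81$. Hence $\Delta_t=1/4>\varepsilon$ for all large $t$.

Evaluating the executed actions instead of the plan does not help. If the two rewards at $x$ are exchanged, the agent again ends up playing $a$ forever. It then earns $3/2$ in two steps, where $7/4$ is available.

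### B. True Dynamics

An indirect sample may suggest a transition that never occurs. Let $S=\{x,y,z\}$, with initial state $y$. The state $x$ is absorbing. At $y$, action $b$ stays, while $a$ leads to $x$ with probability $1/4$ and stays otherwise. At the unreachable state $z$, action $a$ leads to $x$ and action $b$ leads to $y$.

Here $d(y,x)=1/4$, attained by $\Pi_{y,x}:y\mapsto x\mapsto z\mapsto y$, and $z$ is at distance at least $3/4$ from both other states. Let $w$ be the indicator of $[0,1/2]$, so that the counters at $z$ remain zero. Let the default estimates be self-loops. Take $H=3$, $\varepsilon=1/2$, $R(x,a)=R(y,b)=2/5$, and all other rewards equal to $1$. A plan that is certain to play $(x,a)$ or $(y,b)$ loses at least $3/5>\varepsilon$.

Suppose that (a) holds, but transitions follow $P$. If the agent never plays $a$, none of its plans is $\varepsilon$-optimal. Otherwise, with probability $1/4$, its first play of $a$ leads to $x$. From then on, $\tilde P(x,a,z)\ge1/54$ and $\tilde P(x,b,x)=1$, so an $\varepsilon$-optimal plan must play $(b,b,b)$.

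If this plan were used in all late rounds, $(x,b)$ would become known, with the smallest possible bonus $18/55$. Consider instead playing $a$, followed by $(a,b)$ upon reaching $z$ and by $(b,b)$ otherwise. This alternative loses $3/5$ in reward, but gains at least
$$\frac{2}{54}\left(18-\frac{18}{55}\right)=\frac{36}{55}>\frac35$$
in expected bonus, contradicting the choice of the BEB plan. Thus, with probability at least $1/4$, infinitely many rounds are not $\varepsilon$-optimal.

## VI. Conclusions

This paper derives the convergence bound of Ornik et al. from the two inequalities (1) and (3) and an elementary tail estimate. Ordering the states by their last updates removes the reference schedule, the comparison between schedules, and the separate treatment of equidistant states. The guarantee is Bayesian. For other runs, Theorem 4(ii) bounds the additional loss by the error in the planner's forecast of its own updates. Finding conditions on the side information under which this error stays small in the true MDP is a natural next step.

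## Appendix

*Proof of Lemma 5:* Call $k$ *heavy* if $E[X_k\mid\mathcal G_k]>\theta$, and let $N\le\infty$ be the number of heavy indices. If $c\le\theta$, then $N=0$ almost surely. Otherwise, set $n=\lceil2c/\theta\rceil\le3c/\theta$.

Fix an integer $j\ge0$. Let $C_k$ be the event that $k$ is heavy and is preceded by at least $j$ heavy indices. Then $C_k\in\mathcal G_k$ and $C_k\subseteq\{N>j\}$. If $N>j+n$, at least $n$ of the events $C_k$ occur. Hence,
$$\theta n\Pr(N>j+n)\le\theta\sum_k\Pr(C_k)\le\sum_kE[X_k\mathbf 1_{C_k}]\le c\Pr(N>j).$$
Since $\theta n\ge2c$, we obtain $\Pr(N>j+n)\le\frac12\Pr(N>j)$, and so $\Pr(N>\ell n)\le2^{-\ell}$ for every integer $\ell\ge0$. Taking $\ell=\lceil\log_2(1/\delta)\rceil$ proves the lemma. ■
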